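\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Almost Sure Convergence Rates\\ for Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Yuan established almost sure convergence rates for stochastic gradient descent (SGD), the stochastic heavy-ball method (SHB), and stochastic Nesterov's accelerated gradient (SNAG), on strongly convex and on non-convex smooth functions. We give a short proof that treats the three methods at once. It rests on one observation: along a momentum iteration, the \emph{values} of a smooth function obey the same two-step recursion as the iterates, up to a quadratic error. A single Taylor expansion therefore gives each method the descent inequality of plain SGD, on every trajectory and for arbitrary step sizes. The rates follow with no auxiliary iterates, no Robbins--Siegmund theorem, and no martingale convergence theorem. The same inequality, combined with Doob's convergence theorem, also yields the two last-iterate theorems of Liu and Yuan.
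\end{abstract}

\section{Introduction}

Much of large-scale machine learning relies on SGD \citep{RM51} and on its momentum variants SHB and SNAG, which go back to \citet{Polyak64} and \citet{Nesterov83}. These algorithms are often run only once, so it matters how fast an individual trajectory converges. \citet{LY22} answered this question for all three methods under a weak second-moment condition on the stochastic gradients. With suitable step sizes and with probability one, the optimality gap is $o(t^{-1+\eps})$ for strongly convex functions, and the smallest squared gradient norm seen so far is $o(t^{-1/2+\eps})$ for non-convex functions.

In this paper, we give a simpler proof of this result. The idea is easiest to see for SHB, whose iteration reads
\[
x_{t+1}-\beta x_t=x_t-\beta x_{t-1}-\alpha_tg_t .
\]
Replacing $f$ by its tangent plane at $x_t$ shows that
\[
f(x_{t+1})-\beta f(x_t)=f(x_t)-\beta f(x_{t-1})-\alpha_t\inner{\nabla f(x_t),g_t}+O\big(\norm{x_t-x_{t-1}}^2+\alpha_t^2\norm{g_t}^2\big).
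\]
Thus $f(x_t)-\beta f(x_{t-1})$ behaves as $f(x_t)$ does under SGD. The one additional error term is absorbed by adding a fixed multiple of $\norm{x_t-x_{t-1}}^2$.

\subsection{Related work}

The usual source of almost sure rates is the theorem of \citet{RS71}. \citet{SGD21} applied it to SGD and SHB. \citet{LY22,LY24} derived from it two rate lemmas, one for each class of functions. To handle momentum, they pass to the shifted iterate $z_t=x_t+\frac{\beta}{1-\beta}(x_t-x_{t-1})$ of \citet{GFJ15} and estimate $f(z_t)-f^*+\norm{x_t-x_{t-1}}^2$. The gradient is sampled at $x_t$ while descent is measured at $z_t$, so function values and gradients must be transferred between the two points, and several free constants must be balanced.

Later work has mostly widened the scope of this approach. \citet{WKAD24} extend the first rate lemma to gradient-dominated functions. \citet{KV24} allow biased noise with unbounded variance, and \citet{Vid25} allows time-varying momentum. The unified analysis in expectation of \citet{WY26} also works with a shifted iterate. \citet{OPW26} show that the exponent $1/3$ obtained by Liu and Yuan for the last iterate of SGD on general convex functions is optimal. The closest simplification that we know of is due to \citet{Hud25}, who treats SGD and SHB on convex and non-convex functions. He replaces the Robbins--Siegmund theorem by Gronwall's inequality and Doob's theorem, and keeps the shifted iterate and the Lyapunov function of Liu and Yuan. Our non-convex argument ends as his does, by taking expectations and using the running minimum. That last step is a classical weighted form of Olivier's theorem; see \citet{CM26}.

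The shape of our Lyapunov sequence comes from the deterministic literature. \citet{AA01} used $\phi(x_t)-\beta\phi(x_{t-1})+\lambda\norm{x_t-x_{t-1}}^2$ for the inertial proximal method, with $\phi$ a squared distance to a solution. What we add is that this expression works for \emph{every} nonnegative smooth $\phi$, convex or not, and that it is comparable to $\phi(x_t)+\norm{x_t-x_{t-1}}^2$ despite its negative term. To first order, it resembles the Lyapunov functions with a gradient--velocity cross term in \citet{GPS18}. Multiplying a recursion by a power of $t$ is standard, and we do so as in \citet{LY22}.

\subsection{Contributions}

The rates below are those of \citet{LY22}; our contribution is the proof. Table~\ref{tab} compares the ingredients.
\begin{itemize}
\item We prove one deterministic descent inequality for SGD, SHB, and SNAG (Lemma~\ref{lem:descent}). It has explicit constants, places no restriction on the step sizes, and involves the gradient only at the point where it is sampled.
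\item From it we deduce the main result of Liu and Yuan, their Theorems 1--3, as our Theorem~\ref{thm:main}. The only other tool is Markov's inequality at a stopping time (Lemma~\ref{lem:max}).
\item We also recover their Theorems 4 and 5 on last iterates, as our Theorems~\ref{thm:last} and~\ref{thm:convex}. The convex case needs no new estimate for momentum, since Lemma~\ref{lem:descent} applies to the squared distance as well.
\end{itemize}
The non-convex statements in the February 2022 version of \citet{LY22} omit the condition $\sum_t\alpha_t^2<\infty$, which their proofs use. We include it, and show in Remark~\ref{rem:needed} that the statements are false without it.

\begin{table}[ht]
\centering\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.1cm}||>{\raggedright\arraybackslash}p{4.1cm}|>{\raggedright\arraybackslash}p{4.1cm}|>{\raggedright\arraybackslash}p{4.1cm}|}
\hline
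\textbf{Step} & \citet{LY22} & \citet{Hud25} & This paper\\
\hline
momentum & shifted iterate, transfer estimates, tuned constants & the same, for SHB & one Taylor expansion, for SHB and SNAG\\
\hline
strongly convex rate & Robbins--Siegmund and a rate lemma & not treated & Markov's inequality at a stopping time\\
\hline
non-convex rate & Robbins--Siegmund twice and an averaged sequence & expectations and the running minimum & expectations and the running minimum\\
\hline
\end{tabular}
\caption{Ingredients of the proofs of the main rates.}\label{tab}
\end{table}

\subsection{Problem statement and assumptions}

The goal is to minimize $f:\Real^d\to\Real$, under the assumptions of \citet{LY22}. A differentiable function is called \emph{$L$-smooth} if its gradient is $L$-Lipschitz, where $L>0$.

\begin{assumption}[smoothness]\label{as:smooth}
The function $f$ is $L$-smooth and $f^*:=\inf f>-\infty$.
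\end{assumption}

Every $L$-smooth function $\phi$ satisfies Taylor's estimate
\begin{equation}\label{eq:taylor}
|\phi(y)-\phi(x)-\inner{\nabla\phi(x),y-x}|\le\tfrac L2\norm{y-x}^2 .
\end{equation}
If moreover $\phi\ge0$, then the choice $y=x-\nabla\phi(x)/L$ gives
\begin{equation}\label{eq:self}
\norm{\nabla\phi(x)}^2\le2L\phi(x).
\end{equation}

\begin{assumption}[strong convexity]\label{as:strong}
For some $\mu>0$ and all $x,y\in\Real^d$,
\[
f(y)\ge f(x)+\inner{\nabla f(x),y-x}+\tfrac\mu2\norm{y-x}^2 .
\]
\end{assumption}

Minimizing both sides over $y$ gives the only consequence of Assumption~\ref{as:strong} that we use:
\begin{equation}\label{eq:PL}
\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*).
\end{equation}

At step $t\ge1$, the algorithm draws a stochastic gradient $g_t$ at a point $x_t$ and uses a deterministic step size $\alpha_t>0$. Let $\F_t$ be generated by the initial points and $g_1,\dots,g_{t-1}$, and write $\E_t=\E[\,\cdot\mid\F_t]$.

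\begin{assumption}[ABC condition; \citealp{KR20}]\label{as:abc}
There are $A,B,C\ge0$ such that, for all $t$,
\[
\E_tg_t=\nabla f(x_t),\qquad \E_t\norm{g_t}^2\le A(f(x_t)-f^*)+B\norm{\nabla f(x_t)}^2+C .
\]
\end{assumption}

We take the initial points to be bounded. For almost sure statements this is no restriction: condition on the $\F_1$-event that their norms are at most $n$, and let $n\to\infty$.

\section{A lemma on supermartingale bounds}

In place of a convergence theorem, we use the following form of the maximal inequality of \citet{Ville39}. Its three-line proof is in Appendix~\ref{app:max}.

\begin{lemma}\label{lem:max}
Let $Y_t,Z_t\ge0$ be adapted to $\{\F_t\}$ and satisfy $\E_tY_{t+1}\le Y_t+Z_t$ for $t\ge T$. If $\E Y_T+\sum_{t\ge T}\E Z_t<\infty$, then $\sup_{t\ge T}Y_t<\infty$ almost surely.
\end{lemma}

\section{Almost sure convergence rate analysis for SGD, SHB, and SNAG}

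We first prove the descent inequality and then read off both rates from it.

\subsection{A descent inequality for the three methods}

Fix $\beta\in[0,1)$. The iterations are
\begin{align*}
\text{SHB:}\quad&x_{t+1}=x_t-\alpha_tg_t+\beta(x_t-x_{t-1}),\\
\text{SNAG:}\quad&y_{t+1}=x_t-\alpha_tg_t,\qquad x_{t+1}=y_{t+1}+\beta(y_{t+1}-y_t),
\end{align*}
and SGD is the case $\beta=0$ of either.\footnote{The February 2022 version of \citet{LY22} prints the momentum term of SNAG as $\beta(x_t-x_{t-1})$. Read literally, that iteration is SHB, so both readings are covered.} As is well known \citep[see, e.g.,][]{LRP16}, they share the form
\begin{equation}\label{eq:method}
v_t=y_t-y_{t-1},\qquad x_t=y_t+\nu v_t,\qquad v_{t+1}=\beta v_t-\alpha_tg_t\qquad(t\ge1),
\end{equation}
with $\nu=0$ for SHB and $\nu=\beta$ for SNAG. The initial points $y_0,y_1$ are arbitrary. Set
\[
\lambda=\frac{4L+1}{1-\beta},\qquad K=\frac{2\lambda}{1-\beta}.
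\]

\begin{lemma}\label{lem:descent}
Let $\phi\ge0$ be $L$-smooth, and let \eqref{eq:method} hold with arbitrary vectors $g_t$. Then
\[
V_t:=\phi(y_t)-\beta\phi(y_{t-1})+\lambda\norm{v_t}^2
\]
satisfies, for all $t\ge1$,
\begin{gather}
V_{t+1}\le V_t-\alpha_t\inner{\nabla\phi(x_t),g_t}-\norm{v_t}^2+K\alpha_t^2\norm{g_t}^2,\label{eq:descent}\\
V_t/K\le\phi(x_t)+\norm{v_t}^2\le KV_t.\label{eq:equiv}
\end{gather}
\end{lemma}

\begin{proof}
The points $y_{t-1}$, $y_t$, $y_{t+1}$ differ from $x_t$ by $-(1+\nu)v_t$, $-\nu v_t$, and $(\beta-\nu)v_t-\alpha_tg_t$. Replace $\phi$ at these points by its tangent plane at $x_t$. By \eqref{eq:taylor}, the absolute errors are at most
\begin{equation}\label{eq:errors}
2L\norm{v_t}^2,\qquad\tfrac L2\norm{v_t}^2,\qquad L\norm{v_t}^2+L\alpha_t^2\norm{g_t}^2,
\end{equation}
respectively. Since $y_{t+1}-(1+\beta)y_t+\beta y_{t-1}=-\alpha_tg_t$, we obtain
\[
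\phi(y_{t+1})-(1+\beta)\phi(y_t)+\beta\phi(y_{t-1})\le-\alpha_t\inner{\nabla\phi(x_t),g_t}+4L\norm{v_t}^2+L\alpha_t^2\norm{g_t}^2 .
\]
Convexity of $\norm{\cdot}^2$ gives $\norm{v_{t+1}}^2\le\beta\norm{v_t}^2+\alpha_t^2\norm{g_t}^2/(1-\beta)$. Adding $\lambda$ times this inequality proves \eqref{eq:descent}.

The same replacement turns $\phi(y_t)-\beta\phi(y_{t-1})$ into $(1-\beta)\phi(x_t)+\kappa\inner{\nabla\phi(x_t),v_t}$, where $\kappa=\beta(1+\nu)-\nu$ equals $\beta$ or $\beta^2$. By \eqref{eq:self},
\[
|\inner{\nabla\phi(x_t),v_t}|\le\sqrt{2L\phi(x_t)}\,\norm{v_t}\le\tfrac{1-\beta}{2}\phi(x_t)+\tfrac{L}{1-\beta}\norm{v_t}^2 .
\]
Including the errors \eqref{eq:errors} and using $\frac{L}{1-\beta}+\frac52L\le\lambda-1$, we get
\[
\tfrac{1-\beta}{2}\phi(x_t)+\norm{v_t}^2\le V_t\le2\phi(x_t)+2\lambda\norm{v_t}^2,
\]
which implies \eqref{eq:equiv}.
\end{proof}

\subsection{Rates for strongly convex and non-convex functions}

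\begin{theorem}[{\citealp[Theorems 1--3]{LY22}}]\label{thm:main}
Let $\{x_t\}$ be generated by SGD, SHB, or SNAG, under Assumptions~\ref{as:smooth} and~\ref{as:abc}.
\begin{enumerate}
\item Suppose that Assumption~\ref{as:strong} also holds and $\alpha_t=\Theta(t^{-(1-\theta)})$ with $\theta\in(0,\frac12)$. Then, almost surely,
\[
f(x_t)-f^*=o\Big(\frac1{t^{1-\eps}}\Big)\quad\text{for every }\eps\in(2\theta,1).
\]
\item Suppose that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, almost surely,
\[
\min_{1\le i<t}\norm{\nabla f(x_i)}^2=o\Big(\frac1{\sum_{i<t}\alpha_i}\Big).
\]
For $\alpha_t=\alpha t^{-1/2-\eps}$ with $\alpha>0$ and $\eps\in(0,\frac12]$, the minimum is therefore $o(t^{-1/2+\eps})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:descent} to $\phi=f-f^*$. By Assumption~\ref{as:abc}, \eqref{eq:self}, and \eqref{eq:equiv}, we have $\E_t\norm{g_t}^2\le(A+2LB)KV_t+C$. Hence \eqref{eq:descent} gives, for a constant $c$,
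\begin{equation}\label{eq:key}
\E_tV_{t+1}\le V_t-D_t+c\alpha_t^2(1+V_t),\qquad D_t:=\alpha_t\norm{\nabla f(x_t)}^2+\norm{v_t}^2 .
\end{equation}
Each $V_t$ is nonnegative by \eqref{eq:equiv} and integrable by induction.

1. By \eqref{eq:PL} and \eqref{eq:equiv}, $D_t\ge\min\{2\mu\alpha_t,1\}V_t/K$. Since $\alpha_t\to0$ and $t\alpha_t\to\infty$, there is a deterministic $T$ such that
\[
\E_tV_{t+1}\le(1-1/t)V_t+c\alpha_t^2\qquad(t\ge T).
\]
Let $0<q<1-2\theta$. As $(1+1/t)^q(1-1/t)\le1$,
\[
\E_t\big[(t+1)^qV_{t+1}\big]\le t^qV_t+c(t+1)^q\alpha_t^2\qquad(t\ge T).
\]
The last term is summable, so $t^qV_t$ is almost surely bounded by Lemma~\ref{lem:max}. By \eqref{eq:equiv}, $f(x_t)-f^*=O(t^{-q})$. Almost surely this holds for all rational $q\in(0,1-2\theta)$ at once, and any such $q>1-\eps$ gives the claim.

2. Taking expectations in \eqref{eq:key} gives $1+\E V_{t+1}\le(1+c\alpha_t^2)(1+\E V_t)$, and $\prod_t(1+c\alpha_t^2)<\infty$. This proves the first two of the bounds
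\begin{equation}\label{eq:moments}
\sup_t\E V_t<\infty,\qquad\sup_t\E\norm{g_t}^2<\infty,\qquad\sum_t\E D_t<\infty,
\end{equation}
and the third follows by summing the expectations of \eqref{eq:key}. In particular, $\sum_tD_t<\infty$ almost surely. Put $m_t=\min_{i<t}\norm{\nabla f(x_i)}^2$ and $s_t=\sum_{i<t}\alpha_i$. For $t>n$,
\[
(s_t-s_n)\,m_t\le\sum_{i=n}^{t-1}\alpha_i\norm{\nabla f(x_i)}^2\le\sum_{i\ge n}D_i .
\]
Since $s_t\to\infty$, we get $\limsup_ts_tm_t\le\sum_{i\ge n}D_i$. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{remark}\label{rem:needed}
For part 2, Liu and Yuan ask that $\alpha_t$ decrease and that $\sum_{t\ge2}\alpha_t/s_t=\infty$. We do not need monotonicity, and their second condition implies $\sum_t\alpha_t=\infty$ because $s_t\ge\alpha_1$. Square summability enters their proof through the Robbins--Siegmund theorem, and it cannot be dropped.

To see this, run SGD on $f(x)=\frac12\norm x^2$ in $\Real^2$ with $\norm{x_1}=1$ and $\alpha_t=t^{-1/2}$. Let $g_t=x_t\pm u_t$, where $u_t$ is $x_t/\norm{x_t}$ rotated by a right angle and the signs are independent and fair. Assumption~\ref{as:abc} holds with $A=0$ and $B=C=1$, and
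\[
\norm{x_{t+1}}^2=(1-\alpha_t)^2\norm{x_t}^2+\alpha_t^2 .
\]
Since $(1-\alpha_t)^2\alpha_t/2+\alpha_t^2\ge\alpha_t/2\ge\alpha_{t+1}/2$, induction gives $\norm{x_t}^2\ge\alpha_t/2$. Thus $\liminf_ts_tm_t\ge1$ on every trajectory. The example also excludes the endpoint $\eps=0$ printed in their Theorems 2 and 3, which allow $\beta=0$.
\end{remark}

\section{Last-iterate convergence analysis}

The proof of the main result is complete. We now derive the two remaining theorems of \citet{LY22}. Here we also use Doob's theorem: a supermartingale that is bounded in $L^1$ converges almost surely to a finite limit \citep[Chapter 11]{Williams91}.

\subsection{Last-iterate convergence for non-convex functions}

The next result extends a theorem on SGD \citep{BT00,Orabona20} to momentum methods. We use a first-passage argument familiar from trust-region analysis \citep{CGT00}.

\begin{theorem}[{\citealp[Theorem 4]{LY22}}]\label{thm:last}
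Under the hypotheses of part 2 of Theorem~\ref{thm:main}, $\nabla f(x_t)\to0$ almost surely.
\end{theorem}

\begin{proof}
Write $a_t=\norm{\nabla f(x_t)}$. By \eqref{eq:moments}, almost surely $\sum_t\alpha_ta_t^2<\infty$ and $v_t\to0$. Also by \eqref{eq:moments}, the martingale $\sum_{i<t}\alpha_i(g_i-\nabla f(x_i))$ is bounded in $L^2$, so it converges almost surely. Fix a trajectory with these three properties. Summing $v_{i+1}=\beta v_i-\alpha_ig_i$ gives
\[
(1-\beta)(y_n-y_t)=\beta(v_t-v_n)-\sum_{i=t}^{n-1}\alpha_ig_i .
\]
Hence $(1-\beta)\norm{x_n-x_t}\le\sum_{i=t}^{n-1}\alpha_ia_i+o(1)$ as $t\to\infty$, uniformly in $n\ge t$. Given $\delta>0$, let $n$ be the first index $n\ge t$ with $a_n\le\delta$. It exists because $\sum_i\alpha_i=\infty$. Then $a_i\le a_i^2/\delta$ for $t\le i<n$, so
\[
a_t\le a_n+L\norm{x_n-x_t}\le\delta+\frac{L}{(1-\beta)\delta}\sum_{i\ge t}\alpha_ia_i^2+o(1).
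\]
Thus $\limsup_ta_t\le\delta$ for every $\delta>0$.
\end{proof}

\subsection{Last-iterate convergence rates for general convex functions}

For convex $f$, the usual analysis of SGD also tracks the squared distance to a minimizer. This is another nonnegative smooth function, so Lemma~\ref{lem:descent} carries that analysis over to SHB and SNAG. The proof is in Appendix~\ref{app:convex}.

\begin{theorem}[{\citealp[Theorem 5]{LY22}}]\label{thm:convex}
Let $\{x_t\}$ be generated by SGD, SHB, or SNAG, under Assumptions~\ref{as:smooth} and~\ref{as:abc}. Suppose that $f$ is convex and has a minimizer, and that $\alpha_t=\Theta(t^{-2/3-\eps})$ with $\eps\in(0,\frac13)$. Then, almost surely, $f(x_t)-f^*=O(t^{-1/3+\eps})$ and $x_t$ converges to a minimizer.
\end{theorem}

\section{Conclusions}

We applied the momentum recursion to function values rather than to points. This gives SHB and SNAG the descent inequality of SGD, for any nonnegative smooth function, and the rates of Liu and Yuan then follow by elementary arguments. Since Lemma~\ref{lem:descent} assumes nothing about the vectors $g_t$, it is available under other noise models as well. Its constants do depend on a fixed $\beta<1$, and we have not considered momentum parameters that tend to one.

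\appendix

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

\begin{proof}
Let $M=\E Y_T+\sum_{t\ge T}\E Z_t$ and $\tau=\inf\{t\ge T:Y_t>R\}$, where $R>0$. Since $\{\tau>t\}\in\F_t$, the hypothesis gives $\E Y_{\tau\wedge(t+1)}\le\E Y_{\tau\wedge t}+\E Z_t$. Hence $R\,\Prob(\tau\le t)\le\E Y_{\tau\wedge t}\le M$ for all $t\ge T$. So $\Prob(\sup_{t\ge T}Y_t>R)\le M/R$, and we let $R\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
Let $V_t$ be as in the proof of Theorem~\ref{thm:main}. The step sizes satisfy the hypotheses of part 2 there, so \eqref{eq:key} and \eqref{eq:moments} hold. Fix a minimizer $x_*$, and let $U_t\ge0$ be the sequence that Lemma~\ref{lem:descent} assigns to $\phi(x)=\frac L2\norm{x-x_*}^2$. Convexity gives $\inner{x_t-x_*,\nabla f(x_t)}\ge f(x_t)-f^*$, so \eqref{eq:descent} yields
\begin{equation}\label{eq:U}
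\E_tU_{t+1}\le U_t-L\alpha_t(f(x_t)-f^*)+K\alpha_t^2\,\E_t\norm{g_t}^2 .
\end{equation}
By \eqref{eq:moments}, the last term has summable expectations.

\emph{The rate.} Summing the expectations of \eqref{eq:U} gives $\sum_t\alpha_t\E[f(x_t)-f^*]<\infty$. Together with $\sum_t\E\norm{v_t}^2<\infty$ and \eqref{eq:equiv}, this shows that $\sum_t\alpha_t\E V_t<\infty$. Let $q=\frac13-\eps$. From \eqref{eq:key} and $(t+1)^q\le t^q+t^{q-1}$,
\[
\E_t\big[(t+1)^qV_{t+1}\big]\le t^qV_t+Z_t,\qquad Z_t:=t^{q-1}V_t+c(t+1)^q\alpha_t^2(1+V_t).
\]
Here $t^{q-1}=O(\alpha_t)$, $(t+1)^q\alpha_t^2=O(t^{-1-3\eps})$, and $\E V_t$ is bounded, so $\sum_t\E Z_t<\infty$. Lemma~\ref{lem:max} and \eqref{eq:equiv} give $f(x_t)-f^*=O(t^{-q})$ almost surely.

\emph{Convergence of the iterates.} We use the standard quasi-Fej\'er argument \citep[cf.][]{CP15}. By \eqref{eq:U}, the process $U_t-K\sum_{i<t}\alpha_i^2\E_i\norm{g_i}^2$ is a supermartingale bounded in $L^1$. The subtracted series converges almost surely, so Doob's theorem shows that $U_t$ does too. Then $x_t$ is bounded by \eqref{eq:equiv}. Since $v_t\to0$, the definition of $U_t$ gives
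\[
U_t-\tfrac{(1-\beta)L}{2}\norm{x_t-x_*}^2\to0 .
\]
Hence $\norm{x_t-x_*}$ converges almost surely. With probability one, this holds simultaneously for all $x_*$ in a countable dense subset $S$ of the set of minimizers, and $f(x_t)\to f^*$.

On such a trajectory, $\{x_t\}$ has a cluster point $\bar x$, which is a minimizer. For each $x_*\in S$, the limit of $\norm{x_t-x_*}$ must equal $\norm{\bar x-x_*}$, so $\limsup_t\norm{x_t-\bar x}\le2\norm{\bar x-x_*}$. Since $S$ is dense in the set of minimizers, $x_t\to\bar x$.
\end{proof}

\end{document}
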